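# Outlier-Free Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angiulli, Greco and Palopoli defined outliers among the facts observed alongside a logic program, and showed that positive programs never have any. This paper asks which other programs are free of outliers, whatever is observed. The setting is that of safe normal programs without function symbols or equality, and facts of every predicate may be observed.

A program is shown to have neither brave nor cautious outliers exactly when it is uniformly equivalent to a positive program. The programs that avoid one of the two kinds are also characterized. Under either semantics, deciding whether some observations produce an outlier is NP-complete for propositional programs, NEXPTIME-complete for first-order programs without odd cycles, and undecidable for first-order programs with one negative literal.

Finally, on binary words given as ordered databases, the programs without brave outliers accept exactly the monotone languages in co-NP, and those without cautious outliers accept exactly the monotone languages in PTIME. In particular, some program without cautious outliers cannot be simulated by any positive program, even with auxiliary predicates.

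## 1 Introduction

### 1.1 Statement of the Problem

Background knowledge can tell which observations deserve suspicion. Angiulli, Greco and Palopoli [5] made this precise for logic programs under the stable model semantics. A set of observed facts is an *outlier* if there is a second such set, the *witness*, with the following property: the program and the observations outside the witness predict that the witness is false, and they cease to do so once the outlier is withdrawn. The prediction may be *brave* or *cautious*.

The detection problems of [5] take the observations as given. A program, however, is written before anything is observed, and its designer may wish to know whether it can ever report an outlier. Theorem 1 of [5] says that a program without negation cannot. This paper is concerned with the converse. Which programs never have outliers? Can they be recognized? Can they compute anything that positive programs cannot?

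The answers depend on a feature of the framework: facts of *any* predicate may be observed, including the predicates that the program derives.

### 1.2 Examples of Outlier-Free Programs

*Example 1.* Suppose that an office follows the rule

$$\mathtt{review(L)}\leftarrow \mathtt{request(L)},\ \mathtt{not\ endorsed(L)}.$$

If request(l), endorsed(l) and review(l) are observed, then {endorsed(l)} is an outlier with witness {review(l)}. Now add the rules

$$\mathtt{escrow(L)}\leftarrow\mathtt{endorsed(L)}.\qquad \mathtt{review(L)}\leftarrow\mathtt{request(L)},\ \mathtt{escrow(L)}.$$

Every request is then reviewed, the negative literal can be deleted, and no observations produce an outlier. ◁

*Example 2.* The program $\{a\leftarrow not\ b.\ \ b\leftarrow not\ a.\}$ has no brave outliers. If $a$ and $b$ are observed, however, $\{b\}$ is a cautious outlier with witness $\{a\}$. The program $\{a\leftarrow not\ a.\}$ has no cautious outliers. If $a$ and another letter $w$ are observed, $\{a\}$ is a brave outlier with witness $\{w\}$. ◁

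### 1.3 Contribution and Plan of the Paper

All results concern safe normal programs without function symbols or equality, and observations that are arbitrary ground facts.

▷ The converse of Theorem 1 of [5] is proved. Up to uniform equivalence, only positive programs avoid outliers under both semantics. The two one-sided classes are characterized as well.

▷ The complexity of POSSIBILITY, the problem of deciding whether some observations produce an outlier, is determined (Figure 1). For general propositional programs it is one level lower than the $\Sigma_2^P$-complete problem of [5], in which the observations are given.

▷ Deciding whether a *prescribed* fact can be an outlier, or a witness, is shown to be undecidable even for stratified programs.

▷ The expressive power of the one-sided classes on ordered encodings of words is determined: monotone co-NP in the brave case and monotone PTIME in the cautious case. The latter result needs the main construction of the paper. It makes any monotone polynomial-time computation stay monotone when arbitrary facts are planted among its working predicates.

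| Rule component | POSSIBILITY (brave or cautious) |
|---|---|
| Propositional | NP-complete |
| No odd cycles, arities bounded by a fixed $k\ge3$ | $\Sigma_2^P$-complete |
| No odd cycles | NEXPTIME-complete |
| General, even with one negative literal | undecidable |

**Fig. 1.** Complexity results. The first three lower bounds hold for stratified programs.

Section 2 fixes the notation. Section 3 gives the characterizations, Section 4 the complexity results, and Section 5 the results on expressive power. Section 6 discusses related work, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Logic Programs

A *rule* $r$ has the form $a\leftarrow b_1,\dots,b_k,not\ c_1,\dots,not\ c_n$. Its head is $\mathbf h(r)=a$, and $\mathbf b^+(r)$ and $\mathbf b^-(r)$ are the sets of the $b_i$ and of the $c_i$. There are no function symbols or built-in predicates. Rules are *safe*: every variable occurs in $\mathbf b^+(r)$. A *program* is a finite set of rules, and it is *positive* if it has no negation. A *letter* is an atom of arity zero.

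An *interpretation* is a finite set of ground atoms, identified with a set of facts. It is a *model* of $P$, written $N\models P$, if it satisfies all ground instances of $P$, with $not$ read classically. The *reduct* $P^N$ consists of the rules $\mathbf h(r)\leftarrow\mathbf b^+(r)$ for the ground instances $r$ with $\mathbf b^-(r)\cap N=\emptyset$. The least model of a positive program $H$ is $lm(H)$. An interpretation $M$ is *stable* if $M=lm(P^M)$, and $\mathcal{SM}(P)$ is the set of stable models.

Programs $P$ and $P'$ are *uniformly equivalent* if $\mathcal{SM}(P\cup A)=\mathcal{SM}(P'\cup A)$ for every set $A$ of facts. A program $P$ is *super-coherent* [2] if $\mathcal{SM}(P\cup A)\neq\emptyset$ for every $A$.

The *dependency graph* has an arc from each body predicate of a rule to its head predicate. The arc is negative if the literal is. A cycle is *odd* if it has an odd number of negative arcs. Programs without odd cycles are super-coherent [9, 15]. A program is *stratified* if no cycle has a negative arc, and it then has exactly one stable model.

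For a finite set $D$ of constants that includes those of $P$, let $HB_D$ be the set of atoms built from $D$ and the predicates of $P$. The following standard facts are immediate from the definitions and from safety.

**Lemma 1.**
1. *If $X\subseteq N$ and $X\models P$, then $X\models P^N$. Hence stable models are minimal models.*
2. *If $M\in\mathcal{SM}(P\cup A)$ and $A\subseteq B\subseteq M$, then $M\in\mathcal{SM}(P\cup B)$. If $N\models P$, then $\mathcal{SM}(P\cup N)=\{N\}$.*
3. *$HB_D\models P$, and $N\models P$ implies $N\cap HB_D\models P$. Hence, if $A\subseteq HB_D$, all minimal models of $P\cup A$ lie in $HB_D$.*

### 2.2 Computational Complexity

The following published results are used.

- **(F1)** Satisfiability of finite sets of clauses without function symbols or equality is NEXPTIME-complete [18].
- **(F2)** It is undecidable whether a context-free grammar in Chomsky normal form generates all of $\{0,1\}^+$ [16].
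- **(F3)** Call a database *ordered* if the predicates first, succ and last describe a linear ordering of its constants. Every polynomial-time property of ordered databases is expressed, through a designated letter, by a constant-free program that negates only input predicates [20, 8]. The program can be taken safe, equality-free and positive in first, succ and last, because the domain and the strict order have positive definitions.
- **(F4)** Bipartite perfect matching has no monotone circuits of polynomial size [21].

## 3 Defining Outlier-Freeness

### 3.1 Formal Framework

Let $P$ be the rule component, and let $\mathcal O$ and $W\neq\emptyset$ be disjoint subsets of a set $P^{\rm obs}$ of observed facts. Put $B=P^{\rm obs}\setminus W$ and $A=B\setminus\mathcal O$. Definition 1 of [5] says that $\mathcal O$ is an outlier with witness $W$ if $P\cup B$ entails $\neg W$ and $P\cup A$ does not. Withdrawing an observation is understood never to alter $P$. It is convenient to work directly with the triple $(A,B,W)$.

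**Definition 1.** Let $A\subseteq B$, and let $W$ be nonempty and disjoint from $B$. The triple $(A,B,W)$ is

- a *brave anomaly* of $P$ if some stable model of $P\cup B$ misses $W$, and every stable model of $P\cup A$ meets $W$;
- a *cautious anomaly* of $P$ if every stable model of $P\cup B$ misses $W$, and some stable model of $P\cup A$ meets $W$.

The program is *bravely* (resp. *cautiously*) *outlier-free* if it has no brave (resp. cautious) anomaly. It is *outlier-free* if it has neither. □

Anomalies correspond exactly to outliers $B\setminus A$ with witness $W$ in the observations $B\cup W$. As in [5], a program without stable models entails everything cautiously and nothing bravely.

Passing from $A$ to $B$ one fact at a time shows that a program with an anomaly also has one with $|B\setminus A|=1$. Hence the three classes are unchanged if outliers are required to be single facts.

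### 3.2 Basic Results

Call $(X,N)$ a *critical pair* of $P$ if $N\models P$ and $X$ is maximal among the proper subsets of $N$ that are models of $P^N$. The pair is *defective* if $X\not\models P$.

**Theorem 1.** *The following are equivalent:*
1. *$P$ is bravely outlier-free;*
2. *for every $A$, every minimal model of $P\cup A$ is stable;*
3. *$P$ has no defective pair.*

*Proof.* (1⇒2) Let $N$ be a minimal model of $P\cup A$. Let $W$ consist of a new letter and of all atoms outside $N$ that occur in stable models of $P\cup A$. By Lemma 1, $N$ is a stable model of $P\cup N$, and it misses $W$. Since $(A,N,W)$ is not an anomaly, some stable model $M$ of $P\cup A$ misses $W$. Then $M\subseteq N$, so $M=N$.

(2⇒1) Suppose that $N\in\mathcal{SM}(P\cup B)$ misses $W$ and that $A\subseteq B$. Then $N$ contains a minimal model of $P\cup A$, which is stable and misses $W$.

(2⇒3) Let $(X,N)$ be critical. Then $N$ is not stable for $P\cup X$, so it is not minimal. Hence there is $N'\models P$ with $X\subseteq N'\subsetneq N$. By Lemma 1, $N'\models P^N$, and maximality gives $N'=X$.

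(3⇒2) If a minimal model $N$ of $P\cup A$ is not stable, extend $lm(P^N\cup A)$ to a set $X$ with $(X,N)$ critical. Minimality of $N$ gives $X\not\models P$. □

Condition 2 says that $P$ is uniformly equivalent to the disjunctive program obtained by moving all negated atoms into the heads. For propositional programs, the equivalence of 2 and 3 is known [12, 11].

Next, a *selection* of $P$ is a positive program obtained by replacing each rule $r$ with one rule $h\leftarrow\mathbf b^+(r)$, where $h\in\{\mathbf h(r)\}\cup\mathbf b^-(r)$.

Let $v$ be the largest number of variables in a rule of $P$, and let $D(P)$ consist of the constants of $P$ and $v$ new ones. For each rule $r$, let $\theta_r$ map its variables injectively to the new constants, and put $A_r=\mathbf b^+(r)\theta_r$. The next lemma is McKinsey's disjunction argument [19], applied to frozen bodies as in [22].

**Lemma 2.** *If every $P\cup A_r$ has a least model, then $P$ has the same models as one of its selections. In particular, every $P\cup A$ has a least model.*

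*Proof.* The least model $M$ of $P\cup A_r$ satisfies $r\theta_r$. So it contains $h\theta_r$ for some $h\in\{\mathbf h(r)\}\cup\mathbf b^-(r)$. Select this $h$. Every model of the resulting selection is a model of $P$.

Conversely, let $N\models P$ and $\mathbf b^+(r)\sigma\subseteq N$. Choose a map $\pi$ on $D(P)$ that fixes the constants of $P$ and sends $V\theta_r$ to $V\sigma$ for each variable $V$ of $r$. Put
$$N'=\{\alpha\in HB_{D(P)}\mid\pi(\alpha)\in N\}.$$
By safety, a rule instance violated by $N'$ uses only constants of $D(P)$, and its image under $\pi$ is then violated by $N$. Hence $N'\models P\cup A_r$. It follows that $h\theta_r\in M\subseteq N'$, that is, $h\sigma\in N$. □

**Theorem 2.** *The following are equivalent:*
1. *$P$ is outlier-free;*
2. *$P$ is cautiously outlier-free and super-coherent;*
3. *every $P\cup A$ has a least model, and this model is stable;*
4. *$P$ is uniformly equivalent to one of its selections;*
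5. *$P$ is uniformly equivalent to a positive program.*

*Proof.* (1⇒2) Every $P\cup A$ has a minimal model by Lemma 1, and it is stable by Theorem 1.

(2⇒3) Let $M\in\mathcal{SM}(P\cup A)$ and $N\models P\cup A$. If there were $w\in M\setminus N$, then $(A,N,\{w\})$ would be a cautious anomaly, because $\mathcal{SM}(P\cup N)=\{N\}$. So $M$ is the least model.

(3⇒4) Let $H$ be the selection given by Lemma 2. The only stable model of $P\cup A$ is its least model, which is $lm(H\cup A)$.

(4⇒5) is trivial, and (5⇒1) holds because $lm(H\cup A)$ grows with $A$. □

Under the cautious semantics alone, the same collapse occurs as soon as the program derives something.

**Theorem 3.** *$P$ is cautiously outlier-free if and only if, whenever $P\cup A$ has a stable model other than $A$, the program $P\cup A$ is uniformly equivalent to a positive program.*

*Proof.* (⇒) Let $M\in\mathcal{SM}(P\cup A)$, $w\in M\setminus A$ and $B\supseteq A$. Since $(A,B\setminus\{w\},\{w\})$ is not an anomaly, some stable model $N$ of $P\cup(B\setminus\{w\})$ contains $w$. By Lemma 1, $N\in\mathcal{SM}(P\cup B)$. The argument for (2⇒3) above shows that $N$ is the least model of $P\cup B$. Thus the program $P\cup A$ satisfies condition 3 of Theorem 2.

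(⇐) Let $(A,B,W)$ be a cautious anomaly. Some stable model of $P\cup A$ contains an atom $w\in W$, and $w\notin A$. So $P\cup A$ is uniformly equivalent to a positive program. Then $P\cup B$ has a stable model containing $w$, a contradiction. □

## 4 Complexity of Recognizing Outlier-Free Programs

For each of the two semantics, POSSIBILITY is the problem of deciding whether a given program has an anomaly.

### 4.1 Propositional Programs

One construction gives all the lower bounds in the decidable cases.

**Lemma 3.** *Let $R$ consist of facts and of rules whose head is a letter $u$ that occurs in no body. Let $a,b$ be new letters, and put $P_R=R\cup\{a\leftarrow u.\ \ a\leftarrow not\ b.\}$. Under either semantics, the stratified program $P_R$ has an anomaly if and only if $R$ has a model without $u$.*

*Proof.* Let $N$ be such a model. It may be assumed to omit $a$ and $b$. Then $N\cup\{a\}$ is the stable model of $P_R\cup N$, and $N\cup\{b\}\models P_R$. So $(N,N\cup\{b\},\{a\})$ is an anomaly.

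If there is no such model, then $A$, the facts of $R$, $u$ and $a$ form the least model of $P_R\cup A$. It is stable because $P_R$ is stratified, so Theorem 2 applies. □

**Theorem 4.** *For propositional programs, POSSIBILITY is NP-complete under both semantics. Hardness holds for stratified programs.*

*Proof.* (Membership) Observed atoms that do not occur in $P$ are simply added to every minimal and every stable model. They can therefore be ignored in the conditions of Section 3.2.

Under the brave semantics, guess a defective pair $(X,N)$. Maximality is verified in polynomial time by checking that $lm(P^N\cup X\cup\{\alpha\})=N$ for each $\alpha\in N\setminus X$.

Under the cautious semantics, guess $A$ and a stable model $M\ne A$ of $P\cup A$. By Theorem 3, it remains to certify that $P\cup A$ violates condition 3 of Theorem 2. Such a certificate is either a defective pair of $P\cup A$, or two models of $P\cup A$ whose intersection is not a model.

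(Hardness) Given a CNF formula, let $R$ have one rule for each clause, deriving $u$ when all literals of the clause are false. Apply Lemma 3. □

### 4.2 Programs without Odd Cycles

For programs with variables, the observations may mention any number of constants. In the absence of odd cycles, a few constants suffice.

**Theorem 5.** *Let $P$ have no odd cycles, and let $D=D(P)$.*
1. *$P$ has a cautious anomaly if and only if it has two models inside $HB_D$ whose intersection is not a model.*
2. *$P$ has a brave anomaly if and only if it has a defective pair $(X,N)$ with $N\subseteq HB_D$.*

*In both cases the anomaly can be chosen with all its atoms in $HB_D$.*

*Proof.* The program is super-coherent, so the "if" parts follow from Theorems 2 and 1.

1. If $P$ has a cautious anomaly, condition 3 of Theorem 2 fails. By super-coherence, a least model would be stable, so some $P\cup A$ has no least model. By Lemma 2, some $P\cup A_r$ has none. Take a stable model $M$ of $P\cup A_r$ and another minimal model $N$. Both lie in $HB_D$, and $M\cap N$ is not a model. For $w\in M\setminus N$, the triple $(A_r,N,\{w\})$ is a cautious anomaly.

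2. Let $(X,N)$ be defective, and put $U=N\setminus X$. The first step is to prove:

   (∗) No ground instance has both its head and one of its negated atoms in $U$.

   Suppose that $h,c\in U$ are such a head and such an atom. Let $Y$ consist of $X$ and of those atoms of $N$ whose predicate is reachable from that of $h$ by zero or more positive arcs. Then $Y\models P^N$ and $Y\supsetneq X$, so $Y=N$ by maximality. Hence there is a positive path from the predicate of $h$ to that of $c$. The negative arc back closes an odd cycle, which proves (∗).

   Now $X$ violates some instance of a rule. After permuting the constants that do not occur in $P$, this instance uses only constants of $D$. So $X_0=X\cap HB_D$ is not a model of $P$, whereas $N\cap HB_D$ is. Choose a minimal model $N_1$ of $P\cup X_0$ inside $N\cap HB_D$. Then $N_1\ne X_0$.

   It is claimed that $X_0\models P^{N_1}$. Let $r$ be an instance with $\mathbf b^+(r)\subseteq X_0$ and $\mathbf b^-(r)\cap N_1=\emptyset$. Its atoms lie in $HB_D$, and $\mathbf h(r)\in N_1$. Suppose that $\mathbf h(r)\notin X_0$, so that $\mathbf h(r)\in U$. By (∗), $\mathbf b^-(r)$ misses $U$. It also misses $X$, since $X_0\subseteq N_1$. So $r$ contributes to $P^N$, and $X\models P^N$ gives $\mathbf h(r)\in X$, a contradiction.

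   Thus $N_1$ is a minimal model of $P\cup X_0$ that is not stable. The proof of (3⇒2) in Theorem 1 gives a defective pair $(X',N_1)$. Moreover, $P\cup X_0$ has stable models, all inside $HB_D$ and none inside $N_1$. So $(X_0,N_1,HB_D\setminus N_1)$ is a brave anomaly. □

**Theorem 6.** *For programs without odd cycles, POSSIBILITY is NEXPTIME-complete under both semantics. It is $\Sigma_2^P$-complete if arities are bounded by a fixed $k\geq3$. Both lower bounds hold for stratified programs.*

*Proof.* (Membership) Guess the sets of Theorem 5 and verify them on the grounding over $D(P)$, which has exponential size. If arities are bounded, the sets have polynomial size. The verification then takes polynomial time with an NP oracle that searches for applicable rule instances.

(Hardness) Let $\Gamma$ be a set of clauses as in (F1). Let $R$ contain the facts $dom(c)$ for the constants $c$ of $\Gamma$, or for one constant if $\Gamma$ has none. For each clause, add a rule with head $u$. Its body consists of the complements of the literals of the clause, and of $dom(V)$ for each of its variables $V$. Then $R$ has a model without $u$ if and only if $\Gamma$ has a Herbrand model. Apply Lemma 3.

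For bounded arities, one long rule is used to evaluate a formula, as in [10]. Consider $\exists x_1\dots x_n\forall y_1\dots y_m\,\neg\psi$, with $\psi$ in 3CNF. Let $R$ contain:

- the rules $u\leftarrow not\ v_i(0),not\ v_i(1)$ for $1\le i\le n$;
- for the $j$-th clause, facts of a ternary predicate $s_j$ that list its satisfying assignments;
- the rule $u\leftarrow v_1(X_1),\dots,v_n(X_n),s_1(\bar Z_1),\dots,s_l(\bar Z_l)$, where $\bar Z_j$ lists the variables of the $j$-th clause.

Then $R$ has a model without $u$ exactly when some assignment to the $x_i$ makes $\psi$ unsatisfiable. Apply Lemma 3 again. □

### 4.3 General Programs

The following encoding of grammars goes back to Shmueli [23]. Let $G$ be a grammar as in (F2), with start symbol $S$, and call it *universal* if it generates $\{0,1\}^+$.

The positive program $T_G$ has a rule $V(X,Z)\leftarrow V_1(X,Y),V_2(Y,Z)$ for each production $V\to V_1V_2$, and a rule $V(X,Y)\leftarrow e_i(X,Y)$ for each production $V\to i$. It also has the following rules, for $i\in\{0,1\}$:

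$$\begin{array}{ll}
r(Y)\leftarrow p,\ first(X),\ e_i(X,Y). & q\leftarrow r(X),\ last(X).\\
r(Y)\leftarrow r(X),\ e_i(X,Y). & g\leftarrow first(X),\ S(X,Y),\ last(Y).
\end{array}$$

Call $A$ a *leak* if $q\in lm(T_G\cup A\cup\{p\})$ but $q,g\notin lm(T_G\cup A)$.

**Lemma 4.** *A leak exists if and only if $G$ is not universal. In that case there is a leak that contains no letters.*

*Proof.* If $A$ is a leak, the derivation of $q$ must use $p$. It therefore traces a nonempty path of $e_i$-facts from a *first* constant to a *last* constant. Since $g$ is not derived, $G$ does not generate the word of this path. Conversely, a simple path that spells a nonempty word not generated by $G$, with its ends marked, is a leak. □

**Theorem 7.** *POSSIBILITY is undecidable under both semantics, and so is outlier-freeness. This holds for constant-free programs of arity at most two that have one negative literal.*

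*Proof.* Let
$$P_G=T_G\cup\{p\leftarrow q.\ \ p\leftarrow g.\ \ p\leftarrow not\ q.\}.$$
This program has the same models as $T_G\cup\{p\}$. So the only candidate for a stable model of $P_G\cup A$ is $N=lm(T_G\cup A\cup\{p\})$. This set is stable exactly when $P_G^N\cup A$ derives $p$.

Suppose that $G$ is universal. If $q\notin N$, then $p$ is a fact of the reduct. If $q\in N$, then $T_G\cup A$ derives $q$ or $g$ by Lemma 4, and $p$ follows. Hence $P_G$ is outlier-free by Theorem 2.

Otherwise, let $A$ be a leak without letters. The reduct does not derive $p$, so $P_G\cup A$ has no stable model. Then $(A,N,\{w\})$ is a brave anomaly for a new letter $w$. Since $\{p\}\in\mathcal{SM}(P_G)$, the triple $(\emptyset,A,\{p\})$ is a cautious anomaly. □

### 4.4 Prescribed Outliers and Witnesses

In [5], prescribing the outlier or the witness never raises the complexity. Here it does.

**Theorem 8.** *Given a stratified program with one negative literal, and a letter $\alpha$, it is undecidable whether $\{\alpha\}$ is an outlier for some observations. It is also undecidable whether $\{\alpha\}$ is a witness for some observations.*

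*Proof.* Put $H=T_G\cup\{q\leftarrow g\}$. If $G$ is universal, Lemma 4 shows that $H\cup A$ and $H\cup A\cup\{p\}$ agree on $q$, for every $A$.

Consider first $H\cup\{w\leftarrow not\ q\}$. If $G$ is universal, adding $p$ can only enlarge the stable model, so $\{p\}$ is never an outlier. Otherwise, a leak $A$ without letters gives the anomaly $(A,A\cup\{p\},\{w\})$.

Consider next $H\cup\{p\leftarrow not\ o\}$. If $G$ is universal, this program derives $q$ from $A$ exactly when $H$ does, so $\{q\}$ is never a witness. Otherwise, a leak $A$ without letters gives the anomaly $(A,A\cup\{o\},\{q\})$. □

## 5 Expressive Power of Outlier-Free Programs

### 5.1 Extending the Framework

Let $c_0,c_1,\dots$ be constants that do not occur in the program. A word $x\in\{0,1\}^n$ is encoded as

$$A_x=\{first(c_0),last(c_n)\}\cup\{succ(c_{i-1},c_i)\mid 1\le i\le n\}\cup\{one(c_i)\mid x_i=1\}.$$

These four predicates are the *input* predicates. A program $P$ *accepts* $x$ if $P\cup A_x$ has a stable model and all its stable models contain the letter $yes$.

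Write $y\le x$ if the two words have the same length and $y_i\le x_i$ for all $i$. A language $L$ is *monotone* if $y\in L$ and $y\le x$ imply $x\in L$. The *weight* of a word is its number of ones.

Outlier-freeness still refers to all observations, not only to the sets $A_x$. By Theorem 2, outlier-free programs accept the same languages as positive programs. The one-sided classes are considered next.

**Theorem 9.** *Bravely outlier-free programs accept exactly the monotone languages in co-NP.*

*Proof.* By Theorem 1, such a program accepts $x$ exactly when every model of $P\cup A_x$ contains $yes$. This condition is monotone, and it is in co-NP by Lemma 1(3).

Conversely, let $L$ be monotone and in co-NP. There are $k$ and a polynomial-time property $V$ such that a word $y$ of length $n$ is in $L$ exactly when $V(y,Z)$ holds for all $Z\subseteq\{c_0,\dots,c_n\}^k$. Let $V$ ignore the truth of $one(c_0)$. Express $V$ by (F3), with designated letter $yes$ and a predicate $z$ for $Z$.

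Replace the literals $one$, $not\ one$ and $not\ z$ by atoms of new predicates $t$, $f$ and $\bar z$. Add positive rules that define the domain predicate $dom$ from $first$ and $succ$, together with

$$\begin{array}{ll}
t(X)\leftarrow one(X).&\\
t(X)\leftarrow dom(X),\ not\ f(X).& f(X)\leftarrow dom(X),\ not\ t(X).\\
z(\bar X)\leftarrow dom(\bar X),\ not\ \bar z(\bar X).& \bar z(\bar X)\leftarrow dom(\bar X),\ not\ z(\bar X).
\end{array}$$

Here $dom(\bar X)$ abbreviates $dom(X_1),\dots,dom(X_k)$.

The last four rules are the shifts of two disjunctive rules, and no head predicate of these rules lies on a positive cycle. The minimal models of a head-cycle-free, negation-free disjunctive program are the stable models of its shift [6]. This remains applicable after facts are added. Hence the program is bravely outlier-free by Theorem 1.

On $A_x$, the stable models range over all $y\ge x$ and all $Z$, and they contain $yes$ exactly when $V(y,Z)$ holds. So $x$ is accepted if and only if every $y\ge x$ is in $L$, that is, if and only if $x\in L$. □

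Unrestricted normal programs accept every language in NP [8]. The absence of cautious outliers makes them tractable.

**Theorem 10.** *Let $P$ be a fixed cautiously outlier-free program. Then $P\cup A$ has at most one stable model, which can be found, or shown not to exist, in time polynomial in the size of $A$. The language accepted by $P$ is monotone and in PTIME.*

*Proof.* Uniqueness and monotonicity follow from Theorem 3, since $yes\notin A_x$.

If $A\models P$, return $A$. Otherwise start from $N=HB_D\cup A$, where $D$ is the set of constants of $P\cup A$. While $N$ is a model of $P\cup A$ that is not stable, replace it by a set $X$ such that $(X,N)$ is a critical pair of $P\cup A$. To find $X$, start from $lm(P^N\cup A)$ and try each atom of $N$ in turn. Add the atom and close under $P^N$, unless the result is $N$. If $N$ ceases to be a model, report that there is no stable model.

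The procedure takes polynomial time and returns only stable models. Suppose that a stable model exists. It differs from $A$, so the program $P\cup A$ is outlier-free by Theorems 3 and 2. By Theorem 1, every $N$ produced is then a model. Hence the descent ends at a stable model. □

### 5.2 Rewriting Monotone Computations

**Theorem 11.** *Cautiously outlier-free programs accept exactly the monotone languages in PTIME. Two negative literals suffice.*

One inclusion is Theorem 10. For the other, fix a monotone language $L$ in PTIME. It is not enough to take the program given by (F3), because observed facts about its working predicates corrupt the computation, and a corrupted computation need not be monotone.

The remedy is to keep a separate copy of the computation for each possible weight of the input. Any fact found in a copy below the actual weight forces acceptance. Thus, when ones are removed from a rejected input, control passes to a copy that is still clean.

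The copies are made positive by Berkowitz's pseudo-complements for slice functions [7].

**Lemma 5.** *There is a constant-free positive program $Q$ as follows. Its head predicates, called indexed, include a unary predicate $acc$. Its other predicates are the input predicates and a unary predicate $on$. Moreover:*

- **(Q1)** *Each rule has $on(K)$ as its only $on$-atom, and $K$ is the first argument of each of its indexed atoms.*
- **(Q2)** *If $x$ has weight $m$, then $acc(c_m)\in lm(Q\cup A_x\cup\{on(c_m)\})$ if and only if $x\in L$.*
- **(Q3)** *In a derivation from input facts and $on$-facts, each variable other than $K$ is bound to a constant reachable along $succ$ from a $first$ constant.*

*Proof.* Take the program for $L$ given by (F3), with designated letter $acc$. Give every derived predicate the additional first argument $K$, and add $on(K)$ to every body.

In a word of weight $m$, position $V$ does not carry a one exactly when at least $m$ other positions do. The latter condition has a positive definition: scan the positions from left to right, with a counter that may advance at positions marked $one$, using one predicate before $V$ and another from $V$ on. Replace $not\ one(V)$ by this test, with threshold $K$.

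Finally, define an indexed predicate $dom(K,V)$ by reachability from $first$. Add $dom(K,V)$ to all other rules, for each of their variables $V\ne K$. □

Observations need not describe a path, so they must be normalized first. Let $E$ consist of the rules

$$\begin{array}{ll}
eq(X,Y)\leftarrow first(X),first(Y). & eq(X,Y)\leftarrow succ(V,X),succ(V,Y).\\
eq(X,Y)\leftarrow last(X),last(Y). & eq(X,Y)\leftarrow succ(X,V),succ(Y,V).
\end{array}$$

and of the five rules that, given $eq(X,Y)$, replace $X$ by $Y$ in one argument of an input atom. Let $R$ consist of $E$, $Q$ and the following rules:

$$\begin{array}{ll}
d_1:& yes\leftarrow first(Y),\ succ(X,Y).\\
d_2:& yes\leftarrow last(X),\ succ(X,Y).\\
d_3:& yes\leftarrow first(X),\ one(X).\\[3pt]
r_1:& le(I,K)\leftarrow first(I),\ first(K).\\
r_2:& le(J,K')\leftarrow le(I,K),\ succ(I,J),\ succ(K,K').\\
r_3:& le(J,K)\leftarrow le(I,K),\ succ(I,J),\ not\ one(J).\\
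r_4:& le(I,K)\leftarrow le(J,K),\ succ(I,J).\\
r_5:& le(I,K)\leftarrow le(J,K'),\ succ(I,J),\ succ(K,K'),\ one(J).\\[3pt]
r_6:& on(K)\leftarrow le(I,K),\ last(I).\\
r_7:& le(I,K)\leftarrow on(K),\ last(I).\\
r_8:& on(K)\leftarrow p(K,\bar X).\qquad\text{for each indexed predicate }p\\
r_9:& on(K)\leftarrow acc(K'),\ succ(K,K').\\[3pt]
r_{10}:& back(I)\leftarrow le(J,K),\ first(K),\ succ(I,J),\ one(J).\\
r_{11}:& back(K)\leftarrow acc(K),\ first(K).\\
r_{12}:& back(I)\leftarrow back(J),\ succ(I,J).\\
r_{13}:& forth(I)\leftarrow back(I),\ first(I).\\
r_{14}:& forth(J)\leftarrow forth(I),\ succ(I,J).\\
r_{15}:& yes\leftarrow forth(I),\ last(I).
\end{array}$$

The atom $le(I,K)$ claims that at most $K$ of the first $I$ bits are ones, and $on(K)$ claims that the weight is at most $K$. Rules $r_1$–$r_3$ derive true claims. Rules $r_4$, $r_5$ and $r_{10}$ expose false ones. An accepting copy makes a false claim through $r_9$, or raises the alarm directly through $r_{11}$. Rules $r_{12}$–$r_{15}$ turn an alarm into $yes$ only after traversing a complete path.

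The program $R$ is stratified. Its *work* predicates are $le$, $on$, $back$, $forth$ and the indexed ones.

Call an interpretation *regular* if it is a model of $E$ and falsifies all instances of the bodies of $d_1$–$d_3$. Two constants are *twins* in it if they are interchangeable in each argument of each input atom. This is an equivalence relation. By $E$, any two $first$ constants are twins. So are any two $last$ constants, any two successors of one constant, and any two predecessors of one constant.

A *spine* is a sequence $s_0,\dots,s_n$ with $first(s_0)$, $succ(s_{i-1},s_i)$ for $1\le i\le n$, and $last(s_n)$. Its *word* has a one at position $i\geq1$ exactly when $one(s_i)$ holds.

Fix a spine in a regular interpretation. No two of its members are twins. Otherwise, passing repeatedly to predecessors would make $s_0$ a twin of some $s_j$ with $j>0$, against $d_1$. Define the *level* $\lambda(a)$ to be $i$ if $a$ is a twin of $s_i$, and $*$ if there is no such $i$. The following facts are then immediate from regularity:

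- $first(a)$ holds exactly at level $0$, and $last(a)$ exactly at level $n$.
- If $a$ or $b$ has a numerical level, then $succ(a,b)$ holds exactly when both do and $\lambda(b)=\lambda(a)+1$.
- On each numerical level, $one$ is constant. It is false on level $0$.

**Lemma 6.** *Let $N\models R$ with $yes\notin N$. Suppose that $N$ has a spine whose word $x$ has weight $m$. For all constants $a,k$ of numerical level:*
1. *$back(a)\notin N$;*
2. *if $le(a,k)\in N$, then $x_1+\dots+x_{\lambda(a)}\le\lambda(k)$;*
3. *if $N$ contains $on(k)$ or an indexed atom with first argument $k$, then $\lambda(k)\ge m$;*
4. *if $\lambda(k)=m$, then $on(k)\in N$ and $acc(k)\notin N$.*

*Moreover, $x\notin L$.*

*Proof.* The interpretation $N$ is regular.

1. Otherwise, $r_{12}$–$r_{15}$ would derive $yes$.
2. Use induction on $i=\lambda(a)$, the case $i=0$ being trivial. If $x_i=0$, then $r_4$ gives $le(s_{i-1},k)$. If $x_i=1$, then $r_{10}$ and point 1 force $\lambda(k)>0$, and $r_5$ gives $le(s_{i-1},s_{\lambda(k)-1})$.
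3. This follows from $r_8$, $r_7$ and point 2.
4. By induction on $i$, rules $r_1$–$r_3$ give $le(s_i,k)$ for every $k$ of level $x_1+\dots+x_i$. So $r_6$ gives $on(k)$ at level $m$. If $acc(k)$ held, then $r_{11}$ would contradict point 1 when $m=0$, and $r_9$ would contradict point 3 when $m>0$.

Finally, $c_i\mapsto s_i$ maps $A_x\cup\{on(c_m)\}$ into $N$, which is a model of $Q$. If $x$ were in $L$, then (Q2) would give $acc(s_m)\in N$, against point 4. □

Say that a set $A$ of facts is *positive for $R$* if the stable model of $R\cup A$ contains $yes$.

**Lemma 7.** *$A_x$ is positive for $R$ if and only if $x\in L$. If $A\subseteq B$ are arbitrary sets of facts and $A$ is positive for $R$, then so is $B$.*

*Proof.* Predicates that do not occur in $R$ may be ignored. Given $A$, let $F$ be the part of $lm(E\cup A)$ over $eq$ and the input predicates. The stable model of $R\cup A$ agrees with $F$ on these predicates, and so it has the same reduct as any other interpretation that does.

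Consequently, if $yes\notin A$, the following suffices to show that $A$ is *not* positive for $R$: a set $Z$ of work atoms that contains the work atoms of $A$ and satisfies $F\cup Z\models R$.

**Construction of $Z$.** Assume that $F$ is regular. All atoms below use only constants of $A$. Put $forth(a)$ into $Z$ exactly when no $last$ constant is reachable from $a$, in zero or more $succ$ steps of $F$. This satisfies $r_{14}$ and $r_{15}$.

If $F$ has no spine, put the atoms of all other work predicates into $Z$. Then $r_{13}$ holds because no $first$ constant reaches a $last$ constant, and $F\cup Z\models R$.

Otherwise fix a spine, with word $y$ of weight $\ell$. Call a constant $k$ *low* if $\lambda(k)<\ell$, *current* if $\lambda(k)=\ell$, and *high* otherwise, level $*$ included. Let $A^k$ be the set of indexed atoms of $A$ with first argument $k$. Put into $Z$:

- $back(a)$, if $\lambda(a)=*$;
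- $le(a,k)$, if $\lambda(a)=*$, or $\lambda(k)=*$, or $y_1+\dots+y_{\lambda(a)}\le\lambda(k)$;
- $on(k)$, if $k$ is not low;
- all indexed atoms whose first argument is high;
- for each current $k$, the indexed atoms of $M_k=lm(Q\cup F\cup A^k\cup\{on(k)\})$.

**Property $P_1$:** *If $acc(k)\notin M_k$ for every current $k$, then $F\cup Z\models R$.*

The rules of $E$ and $d_1$–$d_3$ hold by regularity. The rules of $Q$ hold by (Q1).

An instance of $r_1$–$r_5$ whose constants all have numerical levels holds by the meaning of $le$. Any other applicable instance has a head argument of level $*$, because $succ$ never links level $*$ to a numerical level.

Rules $r_6$–$r_8$ hold by construction. Since $acc(k)\in Z$ only for high $k$, rule $r_9$ holds and $r_{11}$ is not applicable. The body of $r_{10}$ can hold only if $J$, and hence $I$, has level $*$. Finally, $r_{12}$ preserves level $*$, and $r_{13}$ is not applicable.

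**Property $P_2$:** *If $k$ is current, $A^k=\emptyset$ and $y\notin L$, then $acc(k)\notin M_k$.*

By (Q3), a derivation of $acc(k)$ would use only constants of numerical level. Replacing each constant $a$ by $c_{\lambda(a)}$ would give a derivation of $acc(c_\ell)$ from $A_y\cup\{on(c_\ell)\}$, against (Q2).

**First claim.** For $A=A_x$, the set $F$ is $A_x$ together with the atoms $eq(c_i,c_i)$. It is regular and has a spine with word $x$. If $x\notin L$, Properties $P_1$ and $P_2$ show that $A_x$ is not positive for $R$. If $x\in L$, Lemma 6 shows that it is.

**Second claim.** Let $A\subseteq B$, and suppose that the stable model $N$ of $R\cup B$ omits $yes$. Then $yes\notin A$ and $F\subseteq N$, so $F$ is regular. By $r_{14}$ and $r_{15}$ in $N$, the $forth$-atoms of $A$ are in $Z$. This settles the case in which $F$ has no spine.

Otherwise the spine of $F$ is also a spine of $N$, where it has a word $x\ge y$ of weight $m\ge\ell$. A constant of level $i$ in $F$ satisfies $first(a)$ or $succ(s_{i-1},a)$, so it also has level $i$ in $N$. Points 1–3 of Lemma 6 now show that $Z$ contains all work atoms of $A$.

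It remains to verify the hypothesis of $P_1$. Let $k$ be current.

- If $\ell=m$, then $on(k)\in N$ and $acc(k)\notin N$, by point 4 of Lemma 6. As $Q$ is positive, $M_k\subseteq N$. So $acc(k)\notin M_k$.
- If $\ell<m$, then $A^k=\emptyset$ by point 3. Also $x\notin L$, and so $y\notin L$ because $L$ is monotone. Property $P_2$ applies.

Hence $A$ is not positive for $R$. □

*Proof of Theorem 11.* Let $P_L$ consist of $R$ and the two rules

$$le(J,K)\leftarrow le(I,K),\ succ(I,J),\ yes.\qquad\qquad yes\leftarrow not\ yes.$$

Let $R'$ be $R$ together with the first of them. Let $R^+$ be $R$ with its only negative literal deleted.

The stable models of $P_L\cup A$ are those stable models of the stratified program $R'\cup A$ that contain $yes$. The new rule of $R'$ applies only after $yes$ has been derived, and from then on it acts as $r_3$ without its negative literal. Therefore

$$\mathcal{SM}(P_L\cup A)=\begin{cases}\{lm(R^+\cup A\cup\{yes\})\}&\text{if $A$ is positive for $R$,}\\ \emptyset&\text{otherwise.}\end{cases}$$

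By Lemma 7, $P_L$ accepts $L$. By the same lemma, if $A\subseteq B$ and $P_L\cup A$ has a stable model, then $P_L\cup B$ has one that contains it. So $P_L$ has no cautious anomaly. □

**Corollary 1.** *Some cautiously outlier-free program, and some bravely outlier-free program, accept a language that no positive program accepts, whatever auxiliary predicates it uses.*

*Proof.* As in [1], unfolding the fixpoint computation of a positive program on the sets $A_x$ gives monotone circuits of polynomial size. Bipartite perfect matching, with graphs encoded by their matrices, is monotone and in PTIME. Apply (F4) and Theorems 9 and 11. □

## 6 Related Work

### 6.1 Outlier detection using logic

The definition of outliers used here, and their absence in positive programs, are from [5]. The corresponding problems for default theories, and their tractable cases, are studied in [3, 4]. In those detection problems the observations are part of the input. No earlier characterization of the programs that are outlier-free for all observations is known to the author.

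### 6.2 Program simplification and monotonicity

The closest work is on *recasting* [12, 11]. It characterizes the propositional programs that are uniformly equivalent to a negation-free disjunctive program, or to a Horn program, and studies the complexity of recognizing them. Critical pairs are the non-total UE-models of that literature. Once Theorem 1 links these notions to outliers, the brave half of Theorem 4 is essentially a recasting result.

Theorems 5–7 extend recognition to programs with variables, where odd cycles turn out to decide the matter. Theorem 3 describes a further class, which by Corollary 1 cannot be recast into positive programs. Uniform equivalence of two *given* programs with variables is known to be undecidable [13], even in very restricted cases [14]. Theorem 7 concerns the existence of an equivalent positive program.

Super-coherence is $\Pi_2^P$-complete for propositional normal programs [2]. Brave outlier-freeness implies it, and is only co-NP-complete. Cautious outlier-freeness should not be confused with *cautious monotonicity* [25], in which the added facts are consequences of the program.

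Monotone queries beyond positive Datalog were found in [1], and monotone queries that separate semipositive from positive Datalog in [17]. Logics for monotone NP were given by Stewart [24]. In those results, monotonicity concerns the input predicates only. Theorem 11 requires monotonicity in every predicate, on arbitrary sets of facts. Theorem 10 shows that this requirement by itself forces tractability.

## 7 Conclusion

For safe normal programs without function symbols or equality, the absence of outliers under both semantics characterizes positive programs up to uniform equivalence. The property is decidable when there are no odd cycles, and one negative literal on an odd cycle suffices to make it undecidable.

Taken separately, the two semantics behave quite differently. Recognizing their outlier-free programs has the same complexity in every case of Figure 1. Yet on ordered inputs these programs accept monotone co-NP in the brave case and monotone PTIME in the cautious case.

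The results rely on all predicates being observable and on observations being facts. Observed rules, as in Section 5 of [5], and disjunctive rule components are not covered here.
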